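# A Short Proof of the Mean ODE Limit for Particle Swarm Optimization Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yuan and Yin wrote particle swarm optimization (PSO) as a stochastic approximation algorithm. Using a martingale problem, they showed that the interpolated swarm converges weakly to the solution of an ordinary differential equation. This paper gives a short elementary proof, with convergence in probability in the uniform norm. We round the iterates to a finite grid and change the rounded value only when the swarm has moved away from it. The length of the path bounds the number of changes, so the noise needs to be averaged at only finitely many fixed points. The mean field is merely continuous, and the noise may be unbounded, correlated, and nonstationary. We state the uniformity in time that the original proof uses implicitly, and show that the theorem fails without it. A direct proof of the diffusion limit for the scaled errors is also given.

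**Index Terms.** Particle swarm optimization, stochastic approximation, averaging, rate of convergence.

## I. Introduction

Particle swarm optimization, due to Kennedy and Eberhart [1], searches for a minimum with a population of moving points. Each point is pulled, with random weights, toward its own best position and the best position of its neighbors. Early analyses such as [2] held these attractors fixed. Yuan and Yin [3] modeled them as unknown functions of the current state and a noise. Their main result [3, Theorem 4] is that the swarm follows a mean ordinary differential equation (ODE) as the stepsize tends to zero. They also outlined a diffusion limit near an equilibrium. More recently, Bianchi, Dragomir, and Yesbay [4] treated a different, momentum-free model that keeps the exact record positions.

The proof in [3] follows the direct averaging method of [5, Chapter 5] and [6, Chapter 8], which is the simplest earlier argument we know at this generality. It truncates the dynamics, verifies a tightness criterion, and applies the Prokhorov and Skorohod theorems. It then expands test functions over blocks of growing length, identifies a martingale problem, and removes the truncation. Other approaches cover narrower settings. The work [7] concerns stationary ergodic inputs, and the Gronwall-type arguments in [8] and [9, Appendix A] need Lipschitz fields.

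Our proof rests on one pathwise inequality, (7) below. A path of length $\Lambda$ stays within $2\Delta$ of a grid-valued sequence that changes at most $\Lambda/\Delta$ times. Between changes, the noise evaluated on this sequence sums to a difference of two partial sums at a fixed point. Hence the accumulated noise is small, and this is known before any limit path is extracted. The rest is the compactness argument for Euler polygons. No weak convergence theory is needed to obtain the limit, and no conditional averaging is done at a random state.

The ingredients have precedents. Step approximations and the Arzelà–Ascoli theorem are classical in deterministic averaging; see Krasnosel'skii and Krein [10], and also [11]. Sampling a path whenever it has moved a fixed distance is the device of Bichteler [12] and Karandikar [13] for pathwise stochastic integration. Lemma 4 is a variant of the mixingale law of large numbers [14]. Section IV subtracts a filtered noise from the iterates, as in Bravo and Cominetti [15] and Chandak [16]. Our contribution is to combine the rounding with the path length bound so as to replace the weak convergence argument.

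Section II describes the algorithm and the assumptions. Section III proves the main theorem, and Section IV treats the rate of convergence. Section V gives counterexamples to the nonuniform reading of the assumptions, and Section VI closes the paper.

## II. Formulation

We write $|\cdot|$ for the Euclidean norm, $z'$ for the transpose, and $K$ for a constant independent of $\varepsilon$ and $n$ that may change from line to line. The state $\theta=(v',X')'\in\mathbb R^{2r}$ lists the velocities and positions of $r$ particles. The algorithm of [3] is

$$
\theta_{n+1}=\theta_n+\varepsilon g_n(\theta_n),\qquad
g_n(\theta)=\begin{bmatrix}\kappa_1v+p_n(\theta)\\ \kappa_2v+p_n(\theta)\end{bmatrix},
\tag{1}
$$

where

$$
p_n(\theta)=\chi c_1\operatorname{diag}(r_{1,n})[\mathrm{Pr}(\theta,\eta_n)-X]+\chi c_2\operatorname{diag}(r_{2,n})[\mathrm{Pg}(\theta,\eta_n)-X].
$$

Here $\kappa_1,\kappa_2,\chi,c_1,c_2$ are constants, $r_{1,n},r_{2,n}$ are random weights, and $\eta_n$ is a noise. The initial state $\theta_0$ may be random and does not depend on $\varepsilon$.

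Replacing each $\operatorname{diag}(r_{i,n})$ by $I/2$ turns $g_n(\theta)$ into $M\theta+P_n(\theta)$, where

$$
M=\begin{bmatrix}\kappa_1I&-\frac\chi2(c_1+c_2)I\\ \kappa_2I&-\frac\chi2(c_1+c_2)I\end{bmatrix},\qquad
P_n(\theta)=\frac\chi2\begin{bmatrix}I\\ I\end{bmatrix}\big(c_1\mathrm{Pr}(\theta,\eta_n)+c_2\mathrm{Pg}(\theta,\eta_n)\big).
$$

Put $W_n(\theta)=g_n(\theta)-M\theta-P_n(\theta)$. Let $E_m$ be conditional expectation given $\mathcal F_m=\sigma(\theta_0,r_{1,j},r_{2,j},\eta_j:j<m)$. The assumptions of [3] are as follows, with two misprints corrected (the sign of $c_2$ in $\overline P$ and the centering of $\mathrm{Pg}$).

**(A1)** The functions $\mathrm{Pr}(\cdot,\eta)$ and $\mathrm{Pg}(\cdot,\eta)$ are continuous. For bounded $\theta$, both $P_n(\theta)$ and $W_n(\theta)$ are square integrable. There is a continuous $\overline{\mathrm{Pr}}$ such that, for each $\theta$,

$$
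\frac1k\sum_{j=m}^{m+k-1}E_m\mathrm{Pr}(\theta,\eta_j)\to\overline{\mathrm{Pr}}(\theta)\ \text{ in probability},\qquad
\sum_{j\ge m}|E_m\mathrm{Pr}(\theta,\eta_j)-\overline{\mathrm{Pr}}(\theta)|<\infty .
$$

The same holds for $\mathrm{Pg}$, with a continuous $\overline{\mathrm{Pg}}$.

**(A2)** Let $\overline P$ be given by the formula for $P_n$ with $\overline{\mathrm{Pr}},\overline{\mathrm{Pg}}$ in place of $\mathrm{Pr},\mathrm{Pg}$. From every initial point, there is exactly one solution on $[0,\infty)$ of

$$
\dot\theta=b(\theta):=M\theta+\overline P(\theta).
\tag{2}
$$

**(A3)** The sequences $\{r_{1,n}\}$, $\{r_{2,n}\}$, $\{\eta_n\}$ are independent. The first two are i.i.d., with components uniform on $(0,1)$.

Denote the centered field by

$$
\xi_n=g_n-b=(P_n-\overline P)+W_n .
\tag{3}
$$

Condition (A1) leaves open how its moment, continuity, and averaging requirements depend on time. We read them uniformly, in the following sense. Let $\mathcal Z_n^N$ be the set of $\mathcal F_n$-measurable random vectors of norm at most $N$. For each $N$ and each fixed $x$:

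**(U1)** $\displaystyle\sup_n\sup_{\zeta\in\mathcal Z_n^N}E\big(|P_n(\zeta)|^2+|W_n(\zeta)|^2\big)<\infty$.

**(U2)** As $\Delta\to0$,

$$
\omega_N(\Delta):=\limsup_{n\to\infty}\frac1n\sum_{j<n}\ \sup_{\zeta,\tilde\zeta\in\mathcal Z_j^N,\ |\zeta-\tilde\zeta|\le\Delta}E|\xi_j(\zeta)-\xi_j(\tilde\zeta)|\to0 .
$$

**(U3)** $\displaystyle\frac1k\sum_{j=m}^{m+k-1}E_mP_j(x)\to\overline P(x)$ in probability as $k,m\to\infty$ jointly.

*Remark 1.* The original proof relies on such uniformity. The moment bound is used in [3, (17)–(18)]. In [3, (25)–(26)], the state is frozen and the noise is averaged on blocks whose starting times and lengths both diverge. Condition (U2) is a uniform version of the weaker continuity condition in [3, Remark 3]. Section V shows that the theorem is false if any one of (U1)–(U3) is omitted.

*Remark 2.* Suppose that $\{\eta_n\}$ is stationary, and that "bounded $\theta$" in (A1) includes bounded random vectors, as in [3, Remark 3]. Then (U1)–(U3) follow from (A1) and (A3).

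To see this, let $F=\sup_{|x|\le N}(|P_0(x)|+|W_0(x)|)$. Take for $\zeta$ the first point of a fixed dense sequence in the ball at which $|P_0|+|W_0|\ge F/2$. Then (A1) gives $EF^2<\infty$. Stationarity yields (U1), and dominated convergence yields (U2).

By the ergodic theorem, $k^{-1}\sum_{j=m}^{m+k-1}(P_j(x)-\overline P(x))$ converges in $L^1$ to a limit $L$ that does not depend on $m$. By (A1), $E_mL=0$ for every $m$, so $L=0$. The $L^1$ norms of these averages do not depend on $m$, and (U3) follows from Jensen's inequality.

## III. Convergence

Set $\theta^\varepsilon(t)=\theta_{\lfloor t/\varepsilon\rfloor}$, and let $\theta(\cdot)$ solve (2) with $\theta(0)=\theta_0$.

**Theorem 3.** *Assume (A1)–(A3), with (A1) read as in (U1)–(U3). For every $T>0$,*

$$
\sup_{t\le T}|\theta^\varepsilon(t)-\theta(t)|\to0\quad\text{in probability as }\varepsilon\to0 .
\tag{4}
$$

*In particular, along every sequence $\varepsilon\to0$, the processes $\theta^\varepsilon(\cdot)$ are tight in $D([0,T]:\mathbb R^{2r})$ and converge weakly to $\theta(\cdot)$.*

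We first record a law of large numbers that does not involve the algorithm.

**Lemma 4.** *Let $\{\mathcal F_j\}$ be any filtration, and let $Y_j$ be $\mathcal F_{j+1}$-measurable with $\sup_jE|Y_j|^2<\infty$. Suppose that $k^{-1}\sum_{j=m}^{m+k-1}E_mY_j\to0$ in probability as $k,m\to\infty$. Then*

$$
\frac1nE\max_{i\le n}\Big|\sum_{j<i}Y_j\Big|\to0 .
$$

**Proof.** The conditional averages are bounded in $L^2$, so they also converge in $L^1$. Thus

$$
a_k:=\limsup_{m\to\infty}E\Big|\frac1k\sum_{j=m}^{m+k-1}E_mY_j\Big|\to0 .
$$

Fix $k$ and put $D_l=\sum_{j=lk}^{lk+k-1}Y_j$. Then

$$
\max_{i\le n}\Big|\sum_{j<i}Y_j\Big|\le\max_{p\le n/k}\Big|\sum_{l<p}(D_l-E_{lk}D_l)\Big|+k\Big(\sum_{j<n}|Y_j|^2\Big)^{1/2}+\sum_{l<\lfloor n/k\rfloor}|E_{lk}D_l| .
$$

The first two terms have expectation $O(\sqrt n)$, by Doob's $L^2$ inequality and Jensen's inequality, respectively. After division by $n$, the expectation of the third has upper limit at most $a_k$. Let $k\to\infty$. ∎

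**Proof of Theorem 3.** Fix $x$. Lemma 4 applies to $P_j(x)-\overline P(x)$ by (U1) and (U3). It also applies to $W_j(x)$: by (A3), these are martingale differences for the filtration generated by the past weights and the whole sequence $\{\eta_n\}$. Hence

$$
s_\varepsilon(x):=\max_{n\le T/\varepsilon}\Big|\varepsilon\sum_{j<n}\xi_j(x)\Big|\to0\quad\text{in probability.}
\tag{5}
$$

Fix $N$. Let $\tau$ be the smaller of $\lfloor T/\varepsilon\rfloor$ and the first $n$ with $|\theta_n|>N$, and define

$$
R_\varepsilon=\max_{n\le\tau}\Big|\varepsilon\sum_{j<n}\xi_j(\theta_j)\Big|,\qquad
\Lambda=\sum_{j<\tau}|\theta_{j+1}-\theta_j|=\varepsilon\sum_{j<\tau}|g_j(\theta_j)| .
\tag{6}
$$

Since $\theta_j1_{\{j<\tau\}}\in\mathcal Z_j^N$, condition (U1) gives $E\Lambda\le KT$.

*(a) The accumulated noise $R_\varepsilon$ tends to zero in probability.* Fix $\Delta>0$. Choose a finite subset $\Gamma$ of the ball $\{|x|\le N\}$ that comes within $\Delta$ of every point of the ball. For $j<\tau$, define $\zeta_j\in\Gamma$ as follows.

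- If $j\ge1$ and $|\theta_j-\zeta_{j-1}|\le2\Delta$, keep $\zeta_j=\zeta_{j-1}$.
- Otherwise, reset $\zeta_j$ to the point of $\Gamma$ nearest to $\theta_j$, breaking ties in a fixed order.

Then $\zeta_j1_{\{j<\tau\}}\in\mathcal Z_j^N$ and $|\theta_j-\zeta_j|\le2\Delta$.

Between two successive resets, the iterate moves by more than $\Delta$. So the indices $j<\tau$ split into at most $1+\Lambda/\Delta$ intervals on which $\zeta_j$ is constant. On such an interval, or an initial part of it, $\sum\xi_j(\zeta_j)$ is a difference of two partial sums of $\{\xi_j(x)\}$ for a single $x\in\Gamma$. Therefore

$$
R_\varepsilon\le\varepsilon\sum_{j<\tau}|\xi_j(\theta_j)-\xi_j(\zeta_j)|+2\Big(1+\frac\Lambda\Delta\Big)\max_{x\in\Gamma}s_\varepsilon(x).
\tag{7}
$$

The last term tends to zero in probability, by (5) and $E\Lambda\le KT$. The expectation of the first term has upper limit at most $T\omega_N(2\Delta)$. Thus, for every $\delta>0$,

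$$
\limsup_{\varepsilon\to0}\mathbb P(R_\varepsilon>2\delta)\le T\omega_N(2\Delta)/\delta .
$$

Let $\Delta\to0$ and use (U2).

*(b) The path follows the ODE.* From any sequence $\varepsilon\to0$, select a subsequence along which $R_\varepsilon\to0$ almost surely. Fix a sample point at which this holds and $\sup_{t\le T}|\theta(t)|<N$. Put

$$
y^\varepsilon(t)=\theta_0+\int_0^{t\wedge\varepsilon\tau}b(\theta^\varepsilon(s))\,ds .
$$

Since $b$ is bounded on the ball, these functions have a common Lipschitz constant, and (1) gives

$$
\sup_{t\le T}|\theta^\varepsilon(t\wedge\varepsilon\tau)-y^\varepsilon(t)|\le R_\varepsilon+K\varepsilon .
\tag{8}
$$

By the Arzelà–Ascoli theorem, every subsequence has a further one along which $y^\varepsilon\to y$ uniformly and $\varepsilon\tau\to\sigma$. By (8) and the continuity of $b$,

$$
y(t)=\theta_0+\int_0^{t\wedge\sigma}b(y(s))\,ds .
$$

A solution on $[0,\sigma]$ can be continued by the solution starting at its endpoint, so (A2) gives $y(t)=\theta(t\wedge\sigma)$.

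In particular, $|\theta_\tau|\to|\theta(\sigma)|<N$. Hence eventually $\tau=\lfloor T/\varepsilon\rfloor$, so that $\sigma=T$ and $\theta^\varepsilon(t\wedge\varepsilon\tau)=\theta^\varepsilon(t)$ on $[0,T]$. By (8), $\theta^\varepsilon\to\theta$ uniformly.

Since the subsequences were arbitrary, (4) holds on the event $\{\sup_{t\le T}|\theta(t)|<N\}$. Letting $N\to\infty$ proves (4). The last assertion follows because the Skorohod distance is at most the uniform distance, and a weakly convergent sequence of laws on a Polish space is tight. ∎

*Remark 5.* The proof did not use the summability condition in (A1). It used the continuity of $\mathrm{Pr}(\cdot,\eta)$ and $\mathrm{Pg}(\cdot,\eta)$ only through (U2). It therefore covers jointly measurable, discontinuous attractors satisfying (U1)–(U3).

One may even replace the expectation in (U2) by $E|E_j[\xi_j(\zeta)-\xi_j(\tilde\zeta)]|$. Indeed, put $d_j=1_{\{j<\tau\}}[\xi_j(\theta_j)-\xi_j(\zeta_j)]$. The first term of (7) can be replaced by

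$$
\varepsilon\sum_j|E_jd_j|+\max_n\Big|\varepsilon\sum_{j<n}(d_j-E_jd_j)\Big|,
$$

and the maximum is $O(\sqrt\varepsilon)$ in $L^2$ by (U1) and Doob's inequality.

## IV. Rate of Convergence

Let $b(\theta^*)=0$ and $z_n=(\theta_n-\theta^*)/\sqrt\varepsilon$. The diffusion limit [3, Theorem 12] is stated under (A1)–(A7), although no (A7) is listed there. We use the following versions of (A4)–(A6). They make the moment bounds and the uniformity explicit, and they include the local quadratic condition of [3, Corollary 10].

**(A4)**

(i) The Jacobian $H=b_\theta(\theta^*)=M+\overline P_\theta(\theta^*)$ exists, and its eigenvalues have negative real parts.

(ii) Each $g_n$ is $C^2$ on a fixed closed ball $U$ centered at $\theta^*$, and $G_n=\sup_U|g_{n,\theta\theta}|$ satisfies $\sup_nEG_n<\infty$. The matrices $A_n=g_{n,\theta}(\theta^*)-H$ satisfy the hypotheses of Lemma 4.

(iii) There is a $C^2$ function $V$ with bounded Hessian, positive off $\theta^*$ and tending to infinity at infinity, with $EV(\theta_0)<\infty$. For some $\lambda>0$ and some positive definite $Q$,

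$$
|V_\theta|^2+|b|^2\le K(1+V),\qquad V_\theta'b\le-\lambda V,\qquad V(\theta^*+x)=x'Qx+o(|x|^2).
$$

**(A5)** $\sum_{j\ge m}|E\,\xi_m(\theta_m)'\xi_j(\theta_j)|\le K$ for all $m$ and all small $\varepsilon$.

**(A6)** For any integers $m=m_\varepsilon\ge0$, the process

$$
B^\varepsilon(t)=\sqrt\varepsilon\sum_{j=m}^{m+\lfloor t/\varepsilon\rfloor-1}\xi_j(\theta^*)
$$

converges weakly to a Brownian motion $B$ with covariance $\Sigma t$. For stationary noise, the case $m=0$ implies the others.

**Lemma 6.** *Under (A4) and (A5), for small $\varepsilon$ and all $n$,*

$$
EV(\theta_n)\le K(1-2\lambda\varepsilon/3)^n+K\varepsilon .
$$

**Proof.** Near $\theta^*$, both $V_\theta$ and $b$ are $O(|\theta-\theta^*|)$. Away from $\theta^*$, the function $V$ is bounded below by a positive constant. Thus, everywhere,

$$
|V_\theta|^2+|b|^2\le KV,\qquad \min(1,|\theta-\theta^*|^2)\le KV(\theta).
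\tag{9}
$$

Let $u_0=0$ and $u_{n+1}=(1-\varepsilon)u_n+\varepsilon\xi_n(\theta_n)$. Expanding the square and using (A5),

$$
E|u_n|^2\le2\varepsilon^2\sum_{i<n}(1-\varepsilon)^{n-1-i}\sum_{j\ge i}|E\,\xi_i(\theta_i)'\xi_j(\theta_j)|\le K\varepsilon .
$$

The difference $x_n=\theta_n-u_n$ satisfies $x_{n+1}=x_n+\varepsilon(b(\theta_n)+u_n)$. Write $V_n=V(\theta_n)$, and note that $|V_\theta(x_n)-V_\theta(\theta_n)|\le K|u_n|$. Taylor's formula, (9), and Young's inequality give, for small $\varepsilon$,

$$
\begin{aligned}
V(x_{n+1})-V(x_n)&\le-\lambda\varepsilon V_n+K\varepsilon\big(V_n^{1/2}|u_n|+|u_n|^2+\varepsilon V_n\big)\le-\tfrac56\lambda\varepsilon V_n+K\varepsilon|u_n|^2,\\
|V(x_n)-V_n|&\le K\big(V_n^{1/2}|u_n|+|u_n|^2\big)\le\tfrac14V_n+K|u_n|^2 .
\end{aligned}
$$

Hence $EV(x_{n+1})\le(1-2\lambda\varepsilon/3)EV(x_n)+K\varepsilon^2$. Iterate, and use the second inequality again to return to $V_n$. ∎

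As in [3], choose $N_\varepsilon$ with $(1-\lambda\varepsilon/2)^{N_\varepsilon}=O(\varepsilon)$, and set $z^\varepsilon(t)=z_{N_\varepsilon+\lfloor t/\varepsilon\rfloor}$.

**Theorem 7.** *Under (A1)–(A6), $z^\varepsilon(\cdot)$ converges weakly in $D([0,T]:\mathbb R^{2r})$ to the stationary solution of*

$$
dz=Hz\,dt+\Sigma^{1/2}d\widehat B,
\tag{10}
$$

*where $\widehat B$ is a standard Brownian motion.*

**Proof.** Fix $S>0$ and start at $m=N_\varepsilon-\lfloor S/\varepsilon\rfloor$, which is nonnegative for small $\varepsilon$. We have

$$
(1-2\lambda\varepsilon/3)^m\le(1-\lambda\varepsilon/2)^{4m/3}=o(\varepsilon).
$$

So Lemma 6 and (9) give, with $K$ independent of $S$,

$$
\limsup_{\varepsilon\to0}\mathbb P(|z_m|>a)\le K/a^2\qquad(a>0).
\tag{11}
$$

Put $Z(t)=z_{m+\lfloor t/\varepsilon\rfloor}$ for $t\le S+T$. All sums and suprema below refer to this window. We write $O_p(1)$ for a quantity bounded in probability as $\varepsilon\to0$, and $o_p(1)$ for one tending to zero in probability.

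*(a) Boundedness.* While $\theta_j\in U$, Taylor's formula gives

$$
z_{j+1}=z_j+\sqrt\varepsilon\,\xi_j(\theta^*)+\varepsilon(H+A_j)z_j+e_j,\qquad
|e_j|\le K\varepsilon^{3/2}G_j|z_j|^2\le K\varepsilon G_j|z_j| .
\tag{12}
$$

By the discrete Gronwall inequality, up to and including the first index $j\ge m$ with $\theta_j\notin U$,

$$
|z_j|\le\big(|z_m|+\sup|B^\varepsilon|\big)\exp\Big(K\varepsilon\sum_i(1+|A_i|+G_i)\Big)=O_p(1).
$$

Being outside $U$ requires $|z_j|\ge\varepsilon^{-1/2}/K$, so the probability of an exit tends to zero. Consequently $\sup|Z|=O_p(1)$ and $\sum|e_j|=o_p(1)$. By (12), $Z-B^\varepsilon$ has total variation $O_p(1)$.

*(b) Averaging.* For fixed $h>0$, the path

$$
\widetilde Z(t)=Z(t)-B^\varepsilon(t)+B^\varepsilon(h\lfloor t/h\rfloor)
$$

has supremum and total variation $O_p(1)$. Summation by parts yields

$$
\max_n\Big|\varepsilon\sum_{j=m}^{n-1}A_jz_j\Big|\le\sup|Z-\widetilde Z|\;\varepsilon\sum_j|A_j|+\big(\sup|\widetilde Z|+\operatorname{TV}(\widetilde Z)\big)\max_n\Big|\varepsilon\sum_{j=m}^{n-1}A_j\Big| .
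$$

The last maximum is $o_p(1)$. Indeed, $m\to\infty$, so the proof of Lemma 4 applies unchanged with blocks starting at $m+lk$. The first term on the right vanishes in probability as $\varepsilon\to0$ and then $h\to0$, because $B^\varepsilon$ has a continuous weak limit. Thus, uniformly on the window,

$$
Z(t)=z_m+B^\varepsilon(t)+\int_0^tHZ(s)\,ds+o_p(1).
$$

*(c) The limit.* Variation of constants gives

$$
Z(t)=e^{Ht}z_m+\Big[B^\varepsilon(t)+\int_0^tHe^{H(t-s)}B^\varepsilon(s)\,ds\Big]+o_p(1).
$$

Now $z^\varepsilon(t)=Z(\varepsilon\lfloor S/\varepsilon\rfloor+t)$. By (A6) and the continuous mapping theorem, the bracket at these shifted times converges weakly, as a process, to $\int_{-S}^te^{H(t-s)}dB(s)$, with $B$ a two-sided Brownian motion.

As $S\to\infty$, this process converges uniformly on $[0,T]$ in probability to $\int_{-\infty}^te^{H(t-s)}dB(s)$, the stationary solution of (10). The term containing $z_m$ is at most $Ke^{-cS}|z_m|$ for some $c>0$. By (11), it vanishes in probability as $\varepsilon\to0$ and then $S\to\infty$. Taking the limits in this order proves the theorem. ∎

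## V. Examples

The following examples show that (A1) cannot be read separately at each time. Take $r=1$, $\kappa_1=\kappa_2=0$, $\chi=c_1=c_2=1$, $\theta_0=0$, and $\mathrm{Pr}=\mathrm{Pg}=X+f(X,\eta)$. Then

$$
X_{n+1}=X_n+\varepsilon\rho_nf(X_n,\eta_n),\qquad \rho_n=r_{1,n}+r_{2,n}\in(0,2),\quad E\rho_n=1 .
$$

In each example, for fixed $m$ and $x$, we have $E_mf(x,\eta_j)=0$ for all large $j$. The nonuniform forms of (A1)–(A3) hold with $b=0$, as do two of (U1)–(U3). Nevertheless, $X^\varepsilon(t)=X_{\lfloor t/\varepsilon\rfloor}$ does not converge weakly to zero on $[0,1]$.

**Example 8** (without (U1)). Let $f=\eta_n=2^n\sigma_n$, where the $\sigma_n$ are independent fair signs. For $\varepsilon=1/k$, the increment $|X_k-X_{k-1}|=2^{k-1}\rho_{k-1}/k$ tends to infinity in probability.

**Example 9** (without (U2)). Let $\varphi_i$ be independent and uniform on $[0,2\pi)$, and let $\eta_n=(n,\varphi_{\lfloor n/2\rfloor})$. Set

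$$
f(x,\eta_{2i})=\cos(ix+\varphi_i),\qquad f(x,\eta_{2i+1})=\sin(ix+\varphi_i).
$$

The phase $\psi=iX_{2i}+\varphi_i$, taken modulo $2\pi$, is uniform and independent of $\rho_{2i},\rho_{2i+1}$. By the symmetry $\psi\mapsto-\psi$,

$$
E(X_{2i+2}-X_{2i})=\varepsilon E\sin(\psi+\varepsilon i\rho_{2i}\cos\psi)=\varepsilon J(\varepsilon i),
$$

where $J(s)=E[\cos\psi\,\sin(s\rho_{2i}\cos\psi)]$. This function does not depend on $i$, is continuous, and is positive for $0<s\le1/2$. Along $\varepsilon=1/(2k)$,

$$
EX^\varepsilon(1)\to\int_0^{1/2}J(s)\,ds>0 .
$$

Since $|X^\varepsilon(1)|\le2$, this rules out convergence to zero.

**Example 10** (without (U3)). Let $f=\eta_n=\sigma_l$ for $2^l-1\le n<2^{l+1}-1$, again with independent fair signs. For $\varepsilon=1/(2^{l+1}-1)$, we have $|X^\varepsilon(1)|\le2$ and $E[\sigma_lX^\varepsilon(1)]=2^l\varepsilon\ge1/2$.

## VI. Further Remarks

The swarm structure served only to verify (5) and the bound on $E\Lambda$. Parts (a) and (b) of the proof of Theorem 3 apply to any adapted recursion $\theta_{n+1}=\theta_n+\varepsilon g_n(\theta_n)$ that has these two properties, satisfies (U2), and has a continuous mean field with unique global solutions. In particular, they cover particles of any finite dimension.

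Like the results of [3], ours concern attractors that are functions of the present state and a noise. They do not assert that the equilibrium minimizes the cost. Attractors defined by exact records depend on the whole past, and [4] shows that their limit dynamics can be a differential inclusion.
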